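# Gaussian Eigenvalue Complementarity Problems on Second-Order and General Proper Cones Take Polynomially Many Newton Steps on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigenvalue Complementarity Problem for a pair $(A,B)$ on a proper cone $K\subset\mathbb R^n$ has a solution whenever $B$ is positive definite, but its variational formulation is not monotone. We introduce an interior-point algorithm that applies to any such cone, given a logarithmically homogeneous self-concordant barrier with parameter $\nu$. If $A$ has independent standard Gaussian entries and $B=I$, it finds an $\varepsilon$-solution in at most $(n\nu)^{C}\log(2/\varepsilon)$ Newton steps on average, where $C$ is an absolute constant. The bound extends to all bounded, orthogonally invariant random pairs after a Gaussian perturbation of $A$, with polynomial dependence on the inverse noise level and on the conditioning of $B$. For any fixed pair on a randomly rotated cone, this gives an average bound that is polynomial in $1/\varepsilon$. For products of any number of Lorentz cones, in the perturbed model, a hybrid with a semi-smooth Newton method converges quadratically to an exact solution with any prescribed probability below one. All bounds refer to exact real arithmetic.

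**Keywords:** Eigenvalue Problems, Complementarity Problems, Interior-Point Methods, Average-Case Complexity.

**AMS Subject Classification:** 90C33, 90C51, 65H20, 68Q25

## 1. Introduction

Let $K\subset\mathbb R^n$, $n\ge3$, be a proper cone (closed, convex, pointed and solid) with dual cone $K^*$. Given $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite and neither matrix necessarily symmetric, the *Eigenvalue Complementarity Problem* on $K$ [19, 20] asks for $\lambda\in\mathbb R$ and $x\neq0$ such that
$$w=(\lambda B-A)x,\qquad x\in K,\qquad w\in K^*,\qquad x^Tw=0. \tag{1}$$
The *Second-Order Cone* problem (**SOCEiCP**) is the case
$$K=K_1\times\dots\times K_r,\qquad K_i=\{(x_0^i,\bar x^i)\in\mathbb R^{n_i}:\|\bar x^i\|\le x_0^i\}. \tag{2}$$

Adly and Rammal [3] proposed semi-smooth Newton methods for the SOCEiCP, which are fast but only locally convergent. Fernandes, Fukushima, Júdice and Sherali [9] reduced the problem to a variational inequality for the map
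$$F(x)=\lambda(x)Bx-Ax,\qquad \lambda(x)=\frac{x^TAx}{x^TBx}. \tag{3}$$
Since $F$ is not monotone, they obtained global convergence by enumeration, and accelerated it with Newton steps. Their hybrid method performed well on random matrices with $r\le3$, but has no complexity bound. Other work treats a single Lorentz cone [20, 23] or the orthant, for which interior-point [2] and difference-of-convex [17] methods have been tested. We know of no published polynomial bound, even on average, for the asymmetric SOCEiCP with an unbounded number of cones.

We prove such a bound for every proper cone. We scale $B$ so that
$$\|B\|\le1,\qquad x^TBx\ge b\|x\|^2\quad\text{for all }x, \tag{4}$$
with $b\in(0,1]$ known. An *$\varepsilon$-solution* is a unit vector $x\in K$ with $\operatorname{dist}(F(x),K^*)\le\varepsilon$. With $\lambda=\lambda(x)$ and $w=F(x)$, all other conditions in (1) then hold exactly. Our random model is
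$$A=A_0+\sigma G,\qquad \|A_0\|\le 1,\qquad 0<\sigma\le1. \tag{5}$$
Here $(A_0,B)$ satisfies (4) and has the same law as $(Q^TA_0Q,Q^TBQ)$ for every orthogonal $Q$. The matrix $G$ is independent of $(A_0,B)$ and has independent standard Gaussian entries. The basic example is $A=G$, $B=I$.

Let $\nu$ be the parameter of a self-concordant barrier for $K$, and let $C$ denote absolute constants. Our results are as follows.

(i) In the model (5), a path-following algorithm finds an $\varepsilon$-solution in at most $(n\nu/(b\sigma))^{C}\log(2/\varepsilon)$ Newton steps on average (Theorem 5.2). No geometric parameter of $K$ other than $\nu$ appears.

(ii) For every fixed pair with $\|A\|\le1$ and (4), the problem on a uniformly rotated copy of $K$ takes at most $(n\nu/(b\varepsilon))^C$ steps on average (Corollary 5.3). Without the rotation this task is PPAD-hard.

(iii) For the SOCEiCP in the model (5), an average of at most $(n/(b\sigma))^C\log(1/p)$ steps gives, with probability at least $1-p$, a point from which Newton's method converges quadratically to an exact solution (Theorem 6.1).

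The algorithm follows a central path of $F$. The barrier parameter need not be monotone along this path, so we bound the expected size of the whole central set. The main step compares the number of central points with the number of ordinary eigenvectors of $(A,B)$ compressed to subspaces, which is at most $2n$ for each subspace. The comparison involves curvature integrals of the barrier, and convexity bounds these independently of the cone.

Several ingredients come from earlier work. Measuring continuation by condition length is due to Shub [21], and was carried out for complex eigenvalue problems by Armentano et al. [4]. Averaging over a symmetry group underlies the pivoting bounds of Adler and Megiddo [1] and Todd [22], the curvature bound for the central path of linear programming [8], and Lairez's rigid paths [12]. The Kac–Rice formula is used for real polynomial solving in [15]. These analyses rely on finitely many bases or on polynomial equations, and neither is available for a general cone.

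Section 2 defines the central set and Section 3 describes the algorithm. Central points are counted in Section 4, and the complexity bound is derived in Section 5. Section 6 treats the hybrid algorithm, and Section 7 concludes.

## 2. A Barrier Formulation and Its Central Set

Let $f$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$. Thus $f$ is $C^3$ on $\operatorname{int}K$, has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
$$f(tx)=f(x)-\nu\log t,\qquad |f'''(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x,$$
where $\|v\|_x^2=v^T\nabla^2f(x)v$. We use the following facts [16, Chapter 2]:
$$-\nabla f(x)\in K^*,\qquad x^T\nabla f(x)=-\nu,\qquad \nabla^2f(x)x=-\nabla f(x). \tag{6}$$
Moreover, $\|v\|_x\le t<1$ implies $x+v\in\operatorname{int}K$ and
$$(1-t)^2\nabla^2f(x)\preceq\nabla^2f(x+v)\preceq(1-t)^{-2}\nabla^2f(x). \tag{7}$$

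Put $\psi(x)=f(x)+\frac\nu2\|x\|^2$. By (6), its minimizer $x^c$ is a unit vector. We assume that $x^c$ is given and that $\nabla f$ and $\nabla^2f$ can be evaluated. For the cone (2) we take
$$f(x)=-\sum_{i=1}^r\log\big((x_0^i)^2-\|\bar x^i\|^2\big),\qquad \nu=2r, \tag{8}$$
and each block of $x^c$ is $(r^{-1/2},0)$. For positive semidefinite matrices of order $m$, one can take $f=-\log\det$, $\nu=m$ and $x^c=I/\sqrt m$. Every proper cone has a barrier with $\nu\le n$ [11], although it may be expensive to evaluate.

For $x\in\operatorname{int}K$ and $\mu>0$, define
$$\tilde F(x)=F(x)+(\|x\|^2-1)x,\qquad h(x,\mu)=\tilde F(x)+\mu\nabla\psi(x),\qquad N=\partial_xh .$$
The *central set* is $\Gamma=h^{-1}(0)$. If $(x,\mu)\in\Gamma$, we call $x$ a *central point of level $\mu$*.

Let
$$\Lambda=C_0\,\nu\,(1+\|A\|_F)/b^3 .$$
By differentiating (3), we can fix the absolute constant $C_0\ge20$ so that $F$, $\tilde F$ and their first two derivatives have norm at most $\Lambda/4$ for $\frac12\le\|x\|\le\frac32$. Being homogeneous, $F$ is then $(\Lambda/4)$-Lipschitz.

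**Proposition 2.1**

(i) *A central point of level $\mu$ is a $\mu\nu$-solution, and satisfies*
$$x^TN=(2+2\mu\nu)x^T. \tag{9}$$

(ii) *The set $\Gamma\cap\{\mu_1\le\mu\le\mu_2\}$ is compact for $0<\mu_1\le\mu_2$.*

(iii) *Each level $\mu\ge\Lambda$ has at most one central point, and $\det N>0$ there.*

(iv) *Fix $B$. For almost every $A$, the derivative $h'$ has rank $n$ on $\Gamma$, and $\det N\ne0$ outside a subset of $\Gamma$ of length zero. For each fixed $\mu$ and almost every $A$, $\det N\neq0$ at all central points of level $\mu$.*

*Proof* (i) From $x^TF(x)=0$ and (6) we get $x^Th=(\|x\|^2-1)(\|x\|^2+\mu\nu)$. Hence $\|x\|=1$ on $\Gamma$, and differentiating this identity gives (9). Also $F(x)=-\mu\nabla f(x)-\mu\nu x$ is within $\mu\nu$ of $K^*$.

(ii) On this set $\|\nabla f(x)\|\le\nu+\Lambda/\mu_1$. By convexity $f(x)\le f(x^c)+2\|\nabla f(x)\|$, so $x$ stays away from the boundary of $K$.

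(iii) The map $F+\mu\nabla\psi$ is strongly monotone, because $\mu\nu>\Lambda/4$. For the same reason $N=F'+2xx^T+\mu\nabla^2\psi$ is positive definite.

(iv) For a unit vector $x$, the linear map $A\mapsto F(x)$ has range $x^\perp$. With (9), this shows that zero is a regular value of the $C^2$ map $(x,\mu,A)\mapsto h$, even when $\mu$ is held fixed. By the parametrized Sard theorem [7], zero remains a regular value for almost every fixed $A$. This proves the first and last claims.

The manifold $\{(x,\mu,A):h=0\}$ is fibered over the pairs $(x,\mu)$ by affine spaces. Let $P$ be the orthogonal projector onto $x^\perp$. Replacing $A$ by $A-tP$ preserves the fiber and adds $tP$ to $N$. By (9), $\det N$ is therefore a nonzero polynomial on each fiber, and vanishes on a null subset of the manifold. The coarea formula for the projection onto $A$ gives the claim about length. ■

## 3. A Path-Following Algorithm

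For $z=(x,\mu)$, let
$$W=\nabla^2\psi(x)+\mu^{-1}I,\qquad D_z=\operatorname{diag}(W^{-1/2},\mu),\qquad L_z=\mu^{-1}W^{-1/2}.$$
Note that $\|W^{-1/2}\|\le\min\{1,\sqrt\mu\}$. Near $z$ we use the coordinates $z+D_z\xi$, and set
$$h_z(\xi)=L_z\,h(z+D_z\xi),\qquad J_z=h_z'(0),\qquad \kappa(z)=\Lambda\|J_z^+\|_F .$$
Here $J_z^+$ is the pseudoinverse, and $\kappa$ is used only when $J_z$ has rank $n$. The first $n$ columns of $J_z$ form the matrix
$$\hat J=YNY=I+YUY,\qquad Y=(I+\mu\nabla^2\psi)^{-1/2},\qquad U=\tilde F'-I. \tag{10}$$
Singular values are written $s_1\ge s_2\ge\cdots$.

**Lemma 3.1** *Let $\big|\|x\|-1\big|\le\frac14$, $\|\xi\|\le\frac14$ and $z'=z+D_z\xi$. Then $\|h_z'(\xi)\|\le\Lambda$ and $\|h_z''(\xi)\|\le\Lambda$. The singular values of $D_z^{-1}D_{z'}$ and $L_{z'}L_z^{-1}$ lie in $[e^{-3\|\xi\|},e^{3\|\xi\|}]$.*

*Proof* Write $\xi=(u,t)$ and $v=W^{-1/2}u$, so that $\|v\|,\|v\|_x\le\|\xi\|$. Then
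$$h_z(\xi)=\mu^{-1}W^{-1/2}\tilde F(x+v)+(1+t)q(u),\qquad q(u)=W^{-1/2}\nabla\psi(x+v).$$
The first two derivatives of the first term are at most $\Lambda/4$, since $\mu^{-1}\|W^{-1/2}\|^k\le1$ for $k=2,3$. Self-concordance, (6) and (7) give $\|q\|\le3\sqrt\nu$, $\|q'\|\le2$ and $\|q''\|\le5$. So the first two derivatives of the second term are at most $11\nu\le3\Lambda/4$.

By (7), the matrix $W$ at $z'$ lies between $(1-\|\xi\|)^2W$ and $(1-\|\xi\|)^{-2}W$. The last claim follows from $\mu'/\mu=1+t$ and $(1-\|\xi\|)^{-2}\le e^{3\|\xi\|}$. ■

In particular $\kappa\ge1$. The algorithm combines a tangent step and a Newton correction in each iteration.

**Path-Following Algorithm**

**Step 0 (Initialization)** - Let $\varepsilon\in[0,1]$, $c=1/100$, $\mu_0=4n\Lambda^2/c^2$ and $\mu_\varepsilon=(\varepsilon/(2\Lambda))^2$. Set $z=(x^c,\mu_0)$.

**Step 1 (Stopping test)** - If $\mu\le\mu_\varepsilon$, return $x/\|x\|$.

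**Step 2 (Direction)** - Find the unit vector $\zeta$ with $J_z\zeta=0$ and $\det\begin{bmatrix}J_z\\ \zeta^T\end{bmatrix}<0$.

**Step 3 (Update)** - Replace $z$ by
$$z^+=z+D_z\Big(\frac{c}{\kappa(z)}\zeta-J_z^+h_z(0)\Big)$$
and go to Step 1.

Using a Cholesky factor of $W$ in place of $W^{1/2}$ gives the same iterates. An iteration thus needs one evaluation of $\nabla f$ and $\nabla^2f$, and $O(n^3)$ arithmetic operations and square roots.

Call a tangent vector $a$ of $\Gamma$ *positive* if appending the row $a^T$ to $h'$ gives a negative determinant. The determinant obtained by appending any other row $u^T$ is a fixed multiple of $u^Ta$. Since $L_z$ and $D_z$ have positive determinants, $h_z$ defines the same orientation as $h$. The *condition length* of a part of $\Gamma$ is
$$\int\kappa\,d\ell,\qquad d\ell=\|D_z^{-1}dz\|.$$
Call $z$ *admissible* if $\big|\|x\|-1\big|\le\frac14$, $J_z$ has rank $n$, and $\|h_z(0)\|\le c^2\Lambda/\kappa(z)^2$.

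**Lemma 3.2** *To each admissible $z=(x,\mu)$ one can assign a point $\pi(z)\in\Gamma$ so that the following holds. The point $z^+$ is admissible, and a positively oriented arc of $\Gamma$ of condition length at least $c/2$ leads from $\pi(z)$ to $\pi(z^+)$. Every point $(x',\mu')$ of this arc, and also $z^+$, satisfies*
$$\|x'-x\|\le4c\min\{1,\sqrt\mu\},\qquad|\mu'/\mu-1|\le4c. \tag{11}$$

*Proof* Let $J=J_z$ and $\alpha=1/\kappa(z)$, so that $\|J^+\|\le1/(\Lambda\alpha)$. On the ball $\|\xi\|\le4c\alpha$ we have (11) and
$$\|h_z'(\xi)-J\|\le4c\Lambda\alpha\le 4c\,s_n(J).$$
By Lemma 3.1, the ratios $s_i(J_{z'})/s_i(J)$ on this ball lie between $(1-4c)e^{-24c}$ and $(1+4c)e^{24c}$. Hence
$$\tfrac34\le\kappa(z')/\kappa(z)\le\tfrac43. \tag{12}$$

Consider the cylinder of points $\theta\zeta+\eta$ with $\eta\perp\zeta$ and $|\theta|,\|\eta\|\le2c\alpha$. For fixed $\theta$, the map $\eta\mapsto\eta-J^+h_z(\theta\zeta+\eta)$ is a $4c$-contraction. Its value at $0$ has norm at most $c^2\alpha+\theta^2/(2\alpha)\le3c^2\alpha$, so it has a unique fixed point $\eta(\theta)$. Thus $\Gamma$ meets the cylinder in a single arc, parametrized by $\theta$.

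Appending $\zeta^T$ to $h_z'(\xi)$ gives a determinant that is negative at $0$ and nonzero on the ball. Therefore $\theta$ increases in the positive direction. Set $\pi(z)=z+D_z\eta(0)$, and note that $\|\eta(0)\|\le2c^2\alpha$.

The step $\xi^+=c\alpha\zeta-J^+h_z(0)$ satisfies $h_z(0)+J\xi^+=0$ and $\|\xi^+\|^2\le c^2\alpha^2(1+c^2)$. By Lemma 3.1 and (12),
$$\|h_{z^+}(0)\|\le e^{6c}\tfrac\Lambda2\|\xi^+\|^2\le\tfrac9{16}c^2\Lambda\alpha^2\le c^2\Lambda/\kappa(z^+)^2 .$$
By (11), $x^+$ is within $8c$ of the unit sphere. Hence $z^+$ is admissible.

In the coordinates at $z$, the point $\pi(z^+)$ is within $3c^2\alpha$ of $\xi^+$. It therefore lies on the arc in the cylinder, with $\theta\ge0.97c\alpha$. The condition length from $\pi(z)$ to $\pi(z^+)$ is at least $\frac34e^{-12c}\cdot0.97c\ge c/2$. ■

**Theorem 3.3** *Suppose that $h'$ has rank $n$ on $\Gamma$. Then all iterates are admissible, and their arcs in Lemma 3.2 do not overlap and lie below level $2\mu_0$. If $\varepsilon>0$, the algorithm returns an $\varepsilon$-solution after a number of iterations*
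$$\mathcal N\le200\int_{\Gamma\cap\{\mu_\varepsilon/2\le\mu\le2\mu_0\}}\kappa\,d\ell<\infty. \tag{13}$$

*Proof* At the initial point, (10) gives $s_n(J_z)\ge1-\Lambda/\mu_0\ge\frac12$, so $\kappa\le2\sqrt n\Lambda$. Also $\|h_z(0)\|\le\Lambda/\mu_0=c^2/(4n\Lambda)$. The initial point is thus admissible, and so are all later ones.

The first point $\pi(z)$ has level in $(\Lambda,2\mu_0)$. By Proposition 2.1(ii)–(iii) and the implicit function theorem, $\Gamma\cap\{\mu>\Lambda\}$ is a graph over $(\Lambda,\infty)$. Since $\det N>0$ there, $\mu$ decreases along this graph in the positive direction. The component of $\Gamma$ containing it is therefore not a closed curve, and the graph is its initial ray. Moving forward along this component never repeats a point and never exceeds the starting level.

Lemma 3.2 now gives (13), and the integral is finite by compactness. At termination, $x/\|x\|$ is within $\sqrt\mu$ of a central point of level at most $2\mu$. Its residual is at most $2\nu\mu+\Lambda\sqrt\mu\le\varepsilon$. ■

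## 4. The Expected Number of Central Points

From now on the data follow (5). For use in Section 5, we allow $\sigma\in(0,2]$ in the estimates. Fix $R\ge1$ and let $\mathcal E$ be the event $\|G\|_F<R$. We write $\mathrm{poly}$ for a number of the form $(n\nu R/(b\sigma))^C$, where the absolute constant $C$ may change at each occurrence. On $\mathcal E$ we have $\Lambda\le\mathrm{poly}$.

Let $S$ be the unit sphere, $S_K=S\cap\operatorname{int}K$ and $d=n-1$. Let $\omega_m$ be the area of the unit sphere in $\mathbb R^m$, with $\omega_1=2$. Then $\omega_{m+2}=2\pi\omega_m/m$ and $\omega_{m+1}\le\pi\omega_m$. The beta integral gives
$$\int_0^\infty t^{l-1}(1+t^2)^{-(l+m)/2}\,dt=\frac{\omega_{l+m}}{\omega_l\,\omega_m}. \tag{14}$$

The compression of a matrix $M$ to a subspace $E$ is denoted by $M_E$, and empty determinants equal one. For $x\in S_K$ put
$$g=\nabla\psi(x)\in x^\perp,\qquad H=\nabla^2\psi(x)_{x^\perp},\qquad X=N_{x^\perp}=F'(x)_{x^\perp}+\mu H .$$
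The central points of level $\mu$ are the zeros of the tangent field $F+\mu g$. Let $Z_\mu$ be the set of those at which $X$ is invertible. We count them with the weight
$$\chi=\big(1+s_1(X^{-1})\big)\big(1+s_2(X^{-1})\big).$$

### 4.1. Gaussian preliminaries

We use the Kac–Rice formula [5, Chapter 6] in the following form. Let $V$ be a $C^2$ tangent field on an open subset of a sphere. Suppose that $V$ depends affinely on $G$, and that $G\mapsto V(x)$ is onto the tangent space for each $x$. Then, for measurable $u\ge0$,
$$\mathbb E\sum_xu(x,G)=\int p_x(0)\,\mathbb E\big[u(x,G)\,|\det V'(x)|\ \big|\ V(x)=0\big]\,dx. \tag{15}$$
The sum runs over the nondegenerate zeros of $V$, and $p_x$ is the density of $V(x)$. In this finite-dimensional setting, (15) is the coarea formula for the two projections of $\{(x,G):V(x)=0\}$. We apply it conditionally on $(A_0,B)$ and then average.

Fix $x\in S$, and let $P$ project onto $x^\perp$. Put $\beta=x^TBx$ and $M=\lambda(x)B-A$. Differentiating (3) gives
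$$F'(x)=M-\beta^{-1}Bx\,\big(x^TM+F(x)^T\big).$$
Hence $F'(x)_{x^\perp}=T(F(x))$, where for $y\in x^\perp$ we define
$$T(y)=\tilde T-\beta^{-1}PBx\,y^T,\qquad \tilde T=(M-\beta^{-1}Bxx^TM)_{x^\perp}.$$
Note that $T(y)_E=\tilde T_E$ whenever $E\perp y$.

The three parts $x^TG$, $PGx$ and $G_{x^\perp}$ of $G$ are independent. Moreover,
$$F(x)=y_0-\sigma PGx,\qquad \tilde T=T_0-\sigma G_{x^\perp},$$
where $y_0$ and $T_0$ depend only on $(A_0,B,x^TG)$. Conditioning on $F(x)=y$ and multiplying by the density at $y$ therefore amounts to inserting the factor $\varphi(y-y_0)$. Here $\varphi$ is the centered Gaussian density on $x^\perp$ with covariance $\sigma^2I$.

When $F(x)=y$, the event $\mathcal E$ implies
$$\Omega(y)=\{\|G^Tx\|\le R,\ \|y-y_0\|\le\sigma R\}.$$
This event does not involve $G_{x^\perp}$. On it,
$$\|y\|\le\mathrm{poly},\qquad\|T(y)+\sigma G_{x^\perp}\|\le\mathrm{poly}. \tag{16}$$

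**Lemma 4.1** *Let $M$ be a square matrix with independent Gaussian entries of variance $\sigma^2$ and arbitrary means. If $M'$ is obtained by deleting $l$ rows and $l$ columns, then $\mathbb E|\det M'|\le(2/\sigma)^l\,\mathbb E|\det M|$.*

*Proof* The determinant is affine in each entry, with the cofactor as coefficient. For a standard Gaussian variable $\gamma$ we have $\mathbb E|a+a'\gamma|\ge|a'|\,\mathbb E|\gamma|\ge|a'|/2$. This proves the case $l=1$, and induction gives the rest. ■

### 4.2. Eigenvectors on subspaces

The next lemma is the only place where orthogonal invariance is used.

**Lemma 4.2** *Let $x\in S$ and $y\in x^\perp$, and let $E\subset x^\perp$ have dimension $k=d-j$. Put $\delta=\sigma/R$ and $\rho=\|y\|+\delta$. Then*
$$\mathbb E\big[1_{\Omega(y)}\,\varphi(y-y_0)\,|\det T(y)_E|\big]\le\frac{\mathrm{poly}}{\omega_{k+2}\,\omega_{j+1}\,\rho^{\,j}}. \tag{17}$$

*Proof* (i) Let $E'\subset x^\perp$ have dimension $m\le d-1$, and let $y'\in x^\perp$ be orthogonal to $E'$. By invariance, the number
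$$a_m(t)=\mathbb E\big[\varphi(y'-y_0)\,|\det\tilde T_{E'}|\big]$$
depends only on $m$ and $t=\|y'\|$.

Take a subspace $L$ of dimension $m+1$, and project $F$ onto $L$. This gives a tangent field on $S\cap L$, whose zeros are the real unit eigenvectors of the pencil $(A_L,B_L)$. A nondegenerate zero is isolated, so it spans its eigenspace. Since $B_L$ is invertible, there are at most $2(m+1)$ such zeros.

Apply (15) to this field. The component of $F(x)$ in $L^\perp$ is unconstrained, and we integrate over it in polar coordinates. This gives
$$\omega_{m+1}\,\omega_{d-m}\int_0^\infty a_m(t)\,t^{d-m-1}\,dt\le2(m+1). \tag{18}$$
For $m=0$, (18) simply says that $\varphi$ has total mass one.

(ii) Suppose that $E'\perp y$. Write $y=\|y\|u$, with $u\in x^\perp$ a unit vector orthogonal to $E'$. On $\Omega(y)$, for $t\in[\|y\|,\rho]$,
$$\|tu-y_0\|^2-\|y-y_0\|^2\le2\sigma R\delta+\delta^2\le3\sigma^2 .$$
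So the left side of (17), with $E'$ in place of $E$, is at most $e^{3/2}a_m(t)$ for all these $t$. The integral of $t^{d-m-1}$ over $[\|y\|,\rho]$ is at least $\delta\rho^{d-m-1}/d$. By (18),
$$\mathbb E\big[1_{\Omega(y)}\,\varphi(y-y_0)\,|\det T(y)_{E'}|\big]\le\frac{\mathrm{poly}}{\omega_{m+1}\,\omega_{d-m}\,\rho^{\,d-m-1}}. \tag{19}$$

(iii) Let $k\ge1$, and choose a hyperplane $E'$ of $E$ orthogonal to $y$. Condition on a value of $(A_0,B,x^TG)$ in $\Omega(y)$. In an orthonormal basis of $E$ adapted to $E'$, expand $\det T(y)_E$ along its last row and column. Their entries are independent of each other and of $T(y)_{E'}$, and have mean absolute value at most $\mathrm{poly}$ by (16).

Applying Lemma 4.1 to the cofactors of $T(y)_{E'}$, we obtain
$$\mathbb E|\det T(y)_E|\le\mathrm{poly}\cdot\mathbb E|\det T(y)_{E'}|$$
for the conditional expectations. Now (19) with $m=k-1$ gives (17).

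If $k=0$, use (19) with $m=0$. The extra factor $\rho$ is at most $\mathrm{poly}$ unless $\Omega(y)$ is empty. ■

### 4.3. An integral inequality for the barrier

The following inequality is in the spirit of the spherical Steiner formula [13]. Its proof adapts Minty's parametrization of a monotone graph [14] to the sphere.

**Lemma 4.3** *For $\tau>0$ let $\Theta_\tau(x)=(x+\tau g)/\|x+\tau g\|$. Every Borel set $\Sigma\subset S_K$ satisfies*
$$\int_\Sigma\frac{\det(I+\tau H)}{(1+\tau^2\|g\|^2)^{n/2}}\,dx\le\operatorname{area}\Theta_\tau(\Sigma)\le\omega_n .$$

*Proof* Let $x_1,x_2\in S_K$ and $v_i=x_i+\tau\nabla\psi(x_i)$, so that $v_i^Tx_i=1$. If $v_1=tv_2$ with $t>0$, convexity of $\psi$ gives
$$\|x_1-x_2\|^2\le(v_1-v_2)^T(x_1-x_2)=2-t-t^{-1}\le0 .$$
Thus $(t,x)\mapsto t(x+\tau g(x))$ is injective on $(0,\infty)\times S_K$.

Differentiating $x^Tg=0$ gives $x^T\nabla^2\psi\,v=-g^Tv$ for $v\perp x$. The Jacobian of the map is therefore
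$$t^{n-1}\det\begin{bmatrix}1&-\tau g^T\\ \tau g&I+\tau H\end{bmatrix}
=t^{n-1}\det(I+\tau H)\big(1+\tau^2g^T(I+\tau H)^{-1}g\big),$$
which is at least $t^{n-1}\det(I+\tau H)$. Integrate over $x\in\Sigma$ and $0<t\le(1+\tau^2\|g\|^2)^{-1/2}$. The image is the sector of the unit ball over $\Theta_\tau(\Sigma)$, whose volume is $\operatorname{area}\Theta_\tau(\Sigma)/n$. ■

### 4.4. The counting theorem

The sphere constants in (17) are far from polynomial. They cancel against those produced by Lemma 4.3.

**Theorem 4.4** *For every $\mu>0$ and every Borel set $\Sigma\subset S_K$,*
$$\mathbb E\Big[1_{\mathcal E}\sum_{x\in Z_\mu\cap\Sigma}\chi\Big]\le\mathrm{poly}\int_0^\infty\frac{\operatorname{area}\Theta_{\tau\mu}(\Sigma)}{\omega_n}\,\frac{d\tau}{1+\tau^2}. \tag{20}$$
*In particular, the left side is at most $\mathrm{poly}$, uniformly in $\mu$ and $K$.*

*Proof* The product $\chi|\det X|$ is at most twice the sum of the absolute values of the minors of $X$ of orders $d$, $d-1$ and $d-2$. Apply (15), and then Lemma 4.1 to the expectation over $G_{x^\perp}$. The left side of (20) is at most $\mathrm{poly}\int_\Sigma I_1(x)\,dx$, where
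$$I_1(x)=\mathbb E\big[1_{\Omega(y)}\,\varphi(y-y_0)\,|\det(T(y)+\mu H)|\big],\qquad y=-\mu g(x).$$

Expand the determinant into principal minors of $T(y)$, in an orthonormal eigenbasis of the deterministic matrix $H\succ0$. Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of $\mu H$. With $\rho=\mu\|g\|+\delta$, Lemma 4.2 gives
$$I_1(x)\le\mathrm{poly}\sum_{j=0}^d\frac{e_j}{\omega_{d-j+2}\,\omega_{j+1}\,\rho^{\,j}}.$$

On the other hand, consider
$$I_2(x)=\int_0^\infty\frac{\det(I+\tau\mu H)}{(1+\tau^2\mu^2\|g\|^2)^{n/2}}\,\frac{d\tau}{1+\tau^2}.$$
The numerator is $\sum_j\tau^je_j$. Replace $\mu\|g\|$ by the larger number $\rho$, substitute $t=\tau\rho$, and use $1+\tau^2\le\max\{1,\rho^{-2}\}(1+t^2)$. By (14),
$$I_2(x)\ge\min\{\rho,\rho^{-1}\}\,\omega_{n+2}\sum_{j=0}^d\frac{e_j}{\omega_{d-j+2}\,\omega_{j+1}\,\rho^{\,j}}.$$

Wherever $I_1(x)\neq0$, we have $\delta\le\rho\le\mathrm{poly}$ by (16). Hence $I_1\le\mathrm{poly}\cdot I_2/\omega_n$. Integrating over $\Sigma$ and applying Lemma 4.3 proves (20). ■

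## 5. Average Complexity of the Algorithm

The weight $\chi$ controls the condition length, including near the turning points of the path.

**Lemma 5.1** *At a point of $\Gamma$ where $X$ is invertible,*
$$s_i(N^{-1})\le1+\Lambda s_i(X^{-1})\quad(i=1,2),\qquad \kappa\,d\ell\le\sqrt n\,\Lambda^8\chi\,|d\log\mu| .$$

*Proof* By homogeneity of $F$ and (6), $PNx=F(x)-\mu g=2F(x)$. With (9), the decomposition $\mathbb R^n=\mathbb Rx\oplus x^\perp$ gives
$$N=\begin{bmatrix}2+2\mu\nu&0\\2F(x)&X\end{bmatrix}.$$
Inverting this triangular matrix proves the first claim.

From (10) we obtain $\hat J^{-1}=I-YUY+YUN^{-1}UY$. Since $\|Y\|\le1$ and $\|U\|\le\Lambda$, it follows that
$$s_i(\hat J^{-1})\le\Lambda^3\big(1+s_i(X^{-1})\big),\qquad i=1,2 .$$

Write $J=J_z=[\hat J,q]$. Its kernel is spanned by $(-\hat J^{-1}q,1)$, so
$$\frac{d\ell}{|d\log\mu|}=\sqrt{1+\|\hat J^{-1}q\|^2}=\frac{s_1(J)\cdots s_n(J)}{|\det\hat J|}.$$
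We have $\kappa\le\sqrt n\Lambda/s_n(J)$ and $s_1(J)\le\Lambda$. Interlacing gives $s_{i+1}(J)\le s_i(\hat J)$. Hence
$$\kappa\,\frac{d\ell}{|d\log\mu|}\le\sqrt n\,\Lambda^2\,s_1(\hat J^{-1})\,s_2(\hat J^{-1})\le\sqrt n\,\Lambda^8\chi. \qquad ■$$

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $K$ be a proper cone with a barrier as in Section 2, and let $(A,B)$ follow the model (5). For $0<\varepsilon\le1$, the Path-Following Algorithm almost surely returns an $\varepsilon$-solution, and*
$$\mathbb E\,\mathcal N\le\Big(\frac{n\nu}{b\sigma}\Big)^{C}\log\frac2\varepsilon .$$
*For $\varepsilon=0$, the whole sequence of iterates almost surely converges to a solution of (1).*

*Proof* By Proposition 2.1(iv), Theorem 3.3 applies almost surely, and integrals over $\Gamma$ may be computed level by level. Lemma 5.1 and Theorem 4.4 give, for every measurable $u\ge0$,
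$$\mathbb E\Big[1_{\mathcal E}\int_\Gamma u(\mu)\,\kappa\,d\ell\Big]\le\mathrm{poly}\int_0^\infty u(\mu)\,\frac{d\mu}\mu. \tag{21}$$
On $\mathcal E$, the levels in (13) lie in $[\varepsilon^2/\mathrm{poly},\mathrm{poly}]$. Therefore
$$\mathbb E\big[\mathcal N\,1_{\{\|A-A_0\|_F<\sigma R\}}\big]\le\Big(\frac{n\nu R}{b\sigma}\Big)^C\log\frac2\varepsilon \tag{22}$$
for all $R\ge1$ and $\sigma\in(0,2]$.

To remove the cutoff, compare with the noise level $\sigma'=\sigma\sqrt{1+n^{-2}}$. The density of $A-A_0$ at level $\sigma$ is at most
$$\sqrt e\,\exp\big(-\|A-A_0\|_F^2/(4n^2\sigma^2)\big)$$
times its density at level $\sigma'$. The number $\mathcal N$ depends on the data but not on $\sigma$. Split the expectation into the shells $m-1\le\|A-A_0\|_F/(n\sigma)<m$, and apply (22) with $\sigma'$ and $R=mn$. This gives
$$\mathbb E\,\mathcal N\le\sqrt e\sum_{m\ge1}e^{-(m-1)^2/4}\Big(\frac{mn^2\nu}{b\sigma}\Big)^C\log\frac2\varepsilon,$$
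which is the required bound with a larger $C$.

Now let $\varepsilon=0$, and denote the iterates by $(x^{(k)},\mu^{(k)})$. By Lemma 3.2 and (21), the expected number of iterates on $\mathcal E$ with level in $[t/2,t]$ is at most $\mathrm{poly}$, for every $t$. Summing over dyadic $t$ shows that $\sum_k\sqrt{\mu^{(k)}}<\infty$ almost surely on $\mathcal E$. Since $R$ is arbitrary, this holds almost surely. By (11), the iterates and their central points converge to a common limit. It solves (1) by Proposition 2.1(i). ■

**Corollary 5.3** *Let $\|\bar A\|\le1$, let $\bar B$ satisfy (4), and let $Q$ be a uniformly distributed orthogonal matrix. For $0<\varepsilon\le1$, a randomized algorithm finds an $\varepsilon$-solution for $(\bar A,\bar B)$ on the cone $QK$ in at most $(n\nu/(b\varepsilon))^C$ iterations on average.*

*Proof* The problem is equivalent to that for $(A_0,B)=(Q^T\bar AQ,Q^T\bar BQ)$ on $K$. Draw $G$ until $\|G\|_F<2n$. Each draw succeeds with probability at least $3/4$, so this conditioning multiplies expectations by at most $4/3$. With $\sigma=\varepsilon b/(8n)$, adding $\sigma G$ changes $F$ on $S$ by at most $2n\sigma(1+1/b)\le\varepsilon/2$. Apply Theorem 5.2 with tolerance $\varepsilon/2$. ■

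*Remark 1* The rotation cannot be expected to be removable. Let $K=\mathbb R^n_+$ and $M\in[0,1]^{n\times n}$, and let $e$ be the all-ones vector. Take $\bar A=M/n$ and $\bar B=(ee^T+\eta I)/(n+1)$ with $0<\eta\le1$. If $x$ is an $\varepsilon$-solution and $u=x/e^Tx$, then
$$nF(u)=\frac{u^TMu}{1+\eta\|u\|^2}(e+\eta u)-Mu\ge-n\varepsilon e .$$
Hence $(Mu)_i\le u^TMu+\eta+n\varepsilon$ for all $i$, so $u$ is an approximate symmetric equilibrium of the game $(M,M^T)$. Finding one to inverse-polynomial accuracy is PPAD-hard, by [6] and the usual symmetrization of bimatrix games.

## 6. A Hybrid Algorithm for the SOCEiCP

A small residual does not by itself place a point near a solution. For the cone (2) with the barrier (8), we obtain this stronger conclusion by switching to Newton's method, as was done experimentally in [9]. Let $P_K$ be the projection onto $K$, and consider the natural residual
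$$\Phi(x)=x-P_K\big(x-\tilde F(x)\big).$$
A zero $x\neq0$ of $\Phi$ satisfies $x\in K$, $\tilde F(x)\in K^*$ and $x^T\tilde F(x)=0$. The last equation forces $\|x\|=1$, so $(x,\lambda(x))$ solves (1).

**Hybrid Algorithm**

**Step 1 (Path following)** - Run the Path-Following Algorithm with tolerance $\varepsilon$, and let $x^{(0)}$ be its output.

**Step 2 (Newton iteration)** - Set $x^{(k+1)}=x^{(k)}-\Phi'(x^{(k)})^{-1}\Phi(x^{(k)})$ for $k=0,1,\dots$

Each block $(x_0,\bar x)$ can be written as $t_+c_++t_-c_-$. Here $t_\pm=x_0\pm\|\bar x\|$ are its *spectral values*, and $c_\pm=\frac12(1,\pm\bar x/\|\bar x\|)$, with the usual convention when $\bar x=0$. A scalar function acts on the block through $t_\pm$. For example, $P_K$ corresponds to $\max\{t,0\}$, and $\nabla f$ corresponds to $-2/t$.

If the function is $C^1$ near $t_\pm$, the resulting map has a symmetric Jacobian. Its eigenvalues are among the derivatives of the function at $t_\pm$ and its divided difference between them [10].

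**Theorem 6.1** *There are absolute constants $C,C'$ with the following property. Let $K$ be the cone (2) with the barrier (8), let $(A,B)$ follow the model (5), and let $0<p\le\frac12$. Take $\varepsilon=(pb\sigma/n)^C$. Then Step 1 needs at most $(n/(b\sigma))^{C'}\log(1/p)$ iterations on average. With probability at least $1-p$, Step 2 is well defined and*
$$\|x^{(k)}-x^*\|\le2^{-2^k},\qquad k=0,1,\dots,$$
*where $(x^*,\lambda(x^*))$ is an exact solution of the SOCEiCP.*

*Proof* The bound for Step 1 follows from Theorem 5.2, since $\nu\le2n$. Take $R=2n/\sqrt p$. Then $\mathcal E$ fails with probability at most $p/4$, and $\mathrm{poly}$ is bounded by a fixed power of $n/(pb\sigma)$. Put $\mu=\varepsilon^2$. We choose $\eta\in(0,1)$ below, and then take $\varepsilon$ so small that $\varepsilon\le\eta$ and $\mu\nu\le\eta/8$.

(i) We show that each of the following properties fails on $\mathcal E$ with probability at most $\mathrm{poly}\cdot\sqrt\eta$.

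- (a) At every central point of level $\mu$, the matrix $X$ is invertible and $\|X^{-1}\|\le1/\eta$.
- (b) The $x$-component of $\Gamma$ below level $\mu$ has Euclidean length at most $\varepsilon/\eta$.
- (c) At every central point $x$ of level $\mu$, all spectral values of $x+\mu\nabla f(x)$ have modulus at least $\eta$.

For (a), use Proposition 2.1(iv), Theorem 4.4 and Markov's inequality. For (b), note that $\|dx\|\le\sqrt{\mu'}\,\kappa\,d\ell$ at level $\mu'$. By (21), the expected length on $\mathcal E$ is at most $\mathrm{poly}\cdot\varepsilon$.

For (c), let $\Sigma$ be the set of $x\in S_K$ having a spectral value $t$ with $|t-2\mu/t|<\eta$. Since $\mu\le\eta^2$, both $t$ and $2\mu/t$ are then at most $3\eta$. The vector $x+\tau\mu g$ has norm at least one, and has the spectral value $(1+\tau\mu\nu)t-2\tau\mu/t$. Thus $\Theta_{\tau\mu}(x)$ has a spectral value of modulus at most $3(1+\tau)\eta$.

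The fraction of $S$ with a spectral value of modulus at most $a$ is $O(r\sqrt n\,a)$. Indeed, the spectral values of a standard Gaussian vector have bounded densities. Its norm is independent of its direction, and is at most $2\sqrt n$ with probability at least $3/4$. Using $\min\{1,a\}\le\sqrt a$, we bound the right side of (20) by
$$\mathrm{poly}\int_0^\infty\frac{\sqrt{(1+\tau)\eta}}{1+\tau^2}\,d\tau\le\mathrm{poly}\cdot\sqrt\eta .$$

We can therefore fix $\eta=1/\mathrm{poly}$ so that $\mathcal E$, (a), (b) and (c) all hold with probability at least $1-p$. Assume that they do. None of the quantities $\mathrm{poly}$ below depends on $\varepsilon$.

(ii) The followed path starts above level $\mu$ and ends below it. Let $x^\circ$ be its last point at level $\mu$. By (b) and (11), $\|x^{(0)}-x^\circ\|\le\mathrm{poly}\cdot\varepsilon$. Put
$$v=x^\circ+\mu\nabla f(x^\circ)=x^\circ-\tilde F(x^\circ)-\mu\nu x^\circ,\qquad V=\big(I+\mu\nabla^2f(x^\circ)\big)^{-1}.$$

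The inverse of the map $x\mapsto x+\mu\nabla f(x)$ has value $x^\circ$ and derivative $V$ at $v$. It corresponds to the function $(t+\sqrt{t^2+8\mu})/2$. For $|t|\ge\eta$, this function differs from $\max\{t,0\}$ by at most $2\mu/\eta$, and their derivatives differ by at most $2\mu/\eta^2$. By (c),
$$\|P_K(v)-x^\circ\|+\|P_K'(v)-V\|\le\mathrm{poly}\cdot\mu .$$

Within distance $\eta/4$ of $v$, each block of $P_K(u)$ is either linear or equal to $\frac12(u_0+\|\bar u\|)(1,\bar u/\|\bar u\|)$ with $\|\bar u\|\ge\max\{|u_0|,\eta/2\}$. Its second derivative there is $O(1/\eta)$. Consequently $\Phi$ is $C^2$ with $\|\Phi''\|\le\mathrm{poly}$ on a ball of radius $1/\mathrm{poly}$ about $x^\circ$.

Since $I-V(I-\tilde F'-\mu\nu I)=VN$ at $x^\circ$, these estimates give
$$\|\Phi(x^\circ)\|+\|\Phi'(x^\circ)-VN\|\le\mathrm{poly}\cdot\mu .$$
Furthermore,
$$(VN)^{-1}=I+N^{-1}(I-\tilde F'-\mu\nu I)$$
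has norm at most $\mathrm{poly}$, by (a) and Lemma 5.1.

(iii) For a sufficiently large absolute exponent $C$, it follows that $\|\Phi'^{-1}\|\le\gamma$ and $\|\Phi''\|\le\gamma$ on the ball of radius $1/\gamma$ about $x^\circ$, with $2\le\gamma\le\mathrm{poly}$. The Kantorovich theorem [18] gives a zero $x^*$ within $2\gamma\|\Phi(x^\circ)\|$ of $x^\circ$, provided that $2\gamma^3\|\Phi(x^\circ)\|\le1$. This holds for large $C$, and $x^*\ne0$.

The errors $\epsilon_k=\|x^{(k)}-x^*\|$ satisfy $\epsilon_0\le\mathrm{poly}\cdot\varepsilon$, and $\epsilon_{k+1}\le\gamma^2\epsilon_k^2$ while the iterates stay in the ball. Enlarge $C$ so that $\gamma^2\epsilon_0\le\frac12$. By induction the iterates stay in the ball, and $\gamma^2\epsilon_k\le2^{-2^k}$. ■

## 7. Conclusions

For Gaussian data, the asymmetric eigenvalue complementarity problem can be solved without enumeration. On any proper cone with a self-concordant barrier, the expected number of Newton steps is polynomial in the dimension and the barrier parameter, and linear in $\log(1/\varepsilon)$. For products of Lorentz cones, the path leads with high probability into the region of quadratic convergence of the semi-smooth Newton method.

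The exponents in our bounds are large and have not been optimized, and we report no numerical experiments. The model (5) does not include the matrices with uniformly distributed entries used in [9]. For invariant ensembles without an asymmetric Gaussian component, such as symmetric ones, we obtain only the bound polynomial in $1/\varepsilon$ of Corollary 5.3. Whether a random rotation alone permits a logarithmic dependence on $1/\varepsilon$ for every cone remains open.
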